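# A Square-Root Law for Quadrature Fourier Features in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Quadrature Fourier Features (QFF) are needed to *optimize* a sample of a squared exponential Gaussian process, as opposed to approximating it. With $n$ quadrature nodes per axis the approximation error is $\exp(-\Theta(n\log n))$, and regret bounds based on uniform approximation pay for this error in every round. We prove that the Bayesian regret per round of Thompson sampling and UCB settles at a far lower level, $\exp(-\Omega(n^2\log n))$. This holds on every compact domain and for generalized additive models with arbitrarily overlapping groups. A matching lower bound shows that the exponent $n^2\log n$ is exact in the worst case over domains. Consequently, $\Theta(\sqrt{\log T/\log\log T})$ nodes per axis are necessary and sufficient for these algorithms to have Bayesian regret $\tilde{\mathcal O}(\sqrt T)$ on all domains. The resulting number of features is the *square root* of the number that any fixed basis needs for regression.

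## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function from noisy evaluations, usually with a Gaussian process (GP) as its model. Exact inference becomes expensive as the horizon $T$ grows, so the GP is often replaced by a linear model with finitely many features. Mutný and Krause [19] introduced QFF for this purpose. For generalized additive squared exponential kernels with groups of at most $\bar d$ variables, their analysis uses about $(\log T)^{\bar d}$ features per group.

That count comes from making the finite model accurate to an inverse power of $T$ on the whole domain. An optimizer, however, needs such accuracy only where the function is close to its maximum. This suggests a question: *if the number of nodes is held fixed and the objective is drawn from the GP, how much regret per round does the truncation actually cost?*

We show that the cost is not any fixed power of the approximation error $\varepsilon$. It is $\varepsilon^{\Theta(n)}$. A model with $n$ nodes per axis can fit order $n$ competing near-maximizers exactly. It can therefore be misled only when order $n$ points are almost tied, and each additional tie costs a power of $\varepsilon$ in probability.

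**Previous Works** Quadrature features were developed in [10, 19]. Inducing point and sketching methods [6, 7, 26] use a number of features at least of the order of the effective dimension of the regression problem. The regret results in [7, 19, 26] concern a worst-case function of bounded RKHS norm, whereas we average over the prior. Theorem 3 shows that this distinction matters. Misspecified bandit bounds [5, 13] contain a term at least $\varepsilon T$, and the recent work [16] sharpens the factor that multiplies $\varepsilon$. Such bounds cannot give a feature count below that of regression (Proposition 1).

The closest work is by Liu et al. [14, 15], who introduced *gap-adjusted* misspecification, in which the error at a point is at most a small multiple of its suboptimality. They assume this property and derive $\sqrt T$ regret. For UCB their multiple must shrink with $T$, while for phased elimination it need not. Our regret proof builds on their self-bounding induction. Another robustness condition is studied in [4]. Our task is to determine how often a property of this kind fails for a GP sample, and whether failure causes regret.

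Bayesian analyses of the exact GP [12, 22] exploit a unique, well-behaved maximum, and [20] bounds the diameter of the set of near-maximizers. We must also cover the rare samples with many competing maxima. Our tool is a continuous relative of the isolation lemma [18] and of its extension to several near-optimal solutions [21].

**Contributions**

- We prove that, except with probability $\exp(-cn^2\log n)$, the QFF space contains a function whose error is a tiny multiple of the *squared* suboptimality gap. Nothing is assumed about the shape of the domain or the overlap of the groups.
- We deduce regret bounds for Thompson sampling and UCB that hold for all horizons with one fixed set of features.
- We prove a matching lower bound for both algorithms.
- For Bayesian regret $\tilde{\mathcal O}(\sqrt T)$, this lowers the number of features per group to $\mathcal O((\log T/\log\log T)^{\bar d/2})$.

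## 2 Generalized Additive Priors and Finite-Feature Algorithms

**The objective** Let $D\subseteq[0,1]^d$ be compact. Let $S_1,\dots,S_G\subseteq[d]$ be possibly overlapping groups of sizes $1\le d_j\le\bar d$, and let $x^{(j)}$ collect the coordinates in $S_j$. The objective is
$$g(x)=G^{-1/2}\sum_{j=1}^G g_j(x^{(j)}),$$
where the $g_j$ are independent centered GPs with kernel $\exp(-|x-y|^2/2\gamma^2)$. We observe $y_t=g(x_t)+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,\rho^2)$. The gap and the regret are
$$\Delta(x)=\max_D g-g(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$
The Bayesian regret $\mathbb E R_T$ averages over $g$, the noise and the algorithm.

**The features** The $n$-point Gauss–Hermite rule for $\mathcal N(0,1)$ has the zeros of the monic Hermite polynomial $\mathrm{He}_n$ as nodes. Let $\omega$ and $v(\omega)$ be the nodes and weights of its $p$-fold product. We write QFF in the real form
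$$\Phi(x)_\omega=\sqrt{v(\omega)}\,\big(\cos(\omega^\top x/\gamma)+\sin(\omega^\top x/\gamma)\big).$$
By symmetry of the nodes, $\Phi(x)^\top\Phi(y)=\sum_\omega v(\omega)\cos(\omega^\top(x-y)/\gamma)$, which is the Gauss–Hermite kernel approximation of [19]. Stacking the groups gives
$$\Xi(x)=G^{-1/2}\big(\Phi(x^{(j)})\big)_{j\le G}\in\mathbb R^m,\qquad m=\sum_j n^{d_j},\qquad |\Xi(x)|=1 .$$

**The algorithms** The posterior of the finite model before round $t$ is described by
$$V_t=I+\rho^{-2}\sum_{s<t}\Xi(x_s)\Xi(x_s)^\top,\quad \nu_t=\rho^{-2}V_t^{-1}\sum_{s<t}\Xi(x_s)y_s,\quad \sigma_t(x)=\|\Xi(x)\|_{V_t^{-1}}.$$
Put $L_t=\log(e+t+t/\rho^2)$ and $\beta_t=16\sqrt{mL_t+n^3}$. Both algorithms start without data and query a maximizer $x_t\in D$ of
$$A_t(x)=\begin{cases}\nu_t^\top\Xi(x)+\beta_t\sigma_t(x)&\text{(UCB)},\\[2pt] (\nu_t+\beta_tV_t^{-1/2}\zeta_t)^\top\Xi(x)&\text{(Thompson sampling, TS)},\end{cases}$$
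with independent $\zeta_t\sim\mathcal N(0,I_m)$. These are GP-UCB [23] and Thompson sampling with inflated variance [2, 9], run on QFF. Neither uses the horizon. For disjoint groups on the cube, the TS acquisition function splits over the groups as in [19].

Throughout, $c,C,n_0$ denote positive constants that depend only on $\bar d,\gamma,\rho$. The values of $c$ and $C$ may change between occurrences.

**Assumption 1.** *The number of nodes satisfies $n\ge n_0$ and $n\ge\log_2G$.*

## 3 Approximation Relative to the Gap

**The cost of regression** We first record a standard benchmark.

**Proposition 1** (Regression). *Let $g$ be a single component on $[0,1]^p$, $p\le\bar d$, and let $k\ge2$. Every fixed linear space $\mathcal G$ of dimension less than $k^p$ satisfies $\mathbb E\,\mathrm{dist}_{L^2}(g,\mathcal G)^2\ge k^{-Ck}$.*

Thus accuracy polynomial in $1/T$ requires $\Omega((\log T/\log\log T)^{p})$ features, however they are chosen.

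**Few points compete for the maximum** The next result bounds the gap from below at all scales at once.

**Proposition 2** (Growth of the gap). *Let $K$ exceed a constant, and let coordinate $i$ belong to some group. With probability at least $1-K^{-K^2/4}$, there is a monic polynomial $Q_i$ of degree $K$ with all roots in $[0,1]$ such that*
$$\sqrt G\,\Delta(x)\ \ge\ K^{-8K}\,|Q_i(x_i)|^8\qquad\text{for all }x\in D.\tag{1}$$

The proof uses the randomness of only one group containing $i$ and treats everything else as an arbitrary continuous function. This is why the overlaps and the shape of $D$ play no role.

**Fitting the competitors** Interpolating each component to high order at the roots of the $Q_i$ gives an error that vanishes faster than the gap.

**Theorem 1** (Gap-relative QFF error). *Let Assumption 1 hold and put $\kappa=n^{-n/3}$. With probability at least $1-\exp(-cn^2\log n)$, there is a $\theta\in\mathbb R^m$ with $|\theta|\le2\sqrt{m+n^3}$ such that $f=\theta^\top\Xi$ satisfies*
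$$|g(x)-f(x)|\le\kappa\min\{1,\Delta(x)^2\}\qquad\text{for all }x\in D.\tag{2}$$

The function $f$ appears only in the analysis. The features do not depend on $g$.

## 4 Regret Bounds

The square in (2) makes the accumulated misfit summable over the scales of the gap. This lets us keep $n$ fixed as $T$ grows.

**Theorem 2** (Upper bound). *Let Assumption 1 hold, put $\alpha=n^{-n/6}$, and define*
$$\bar R_T=C\beta_T^2\sqrt T\ \text{ for UCB},\qquad \bar R_T=C\beta_T^4\,T^{(1+\alpha)/2}\ \text{ for TS}.$$
*With probability at least $1-\exp(-cn^2\log n)$, we have $R_T\le\bar R_T$ for all $T$. Moreover, for all $T$,*
$$\mathbb E R_T\le\bar R_T+T\exp(-cn^2\log n).\tag{3}$$

The factor $T^{\alpha}$ is at most $e$ for all $T\le\exp(n^{n/6})$. The last term of (3) is unavoidable.

**Theorem 3** (Lower bound). *Let $G=1$ and $n\ge n_0$. There is a domain $D$ of $n+1$ points on which both algorithms satisfy*
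$$\mathbb E R_T\ge T\exp(-17n^2\log n)\qquad\text{for all }T\ge2n^{48n}.$$
*For the same domain and horizons, there is a fixed $g$ of RKHS norm at most one for which $R_T\ge\frac12n^{-48n}T$ with probability at least $1/2$.*

Substituting into the two theorems gives the square-root law.

**Corollary 1.** *For $G=1$ and either algorithm,*
$$\sup_D\ \limsup_{T\to\infty}\ \frac{\mathbb E R_T}{T}=\exp\big(-\Theta(n^2\log n)\big).$$
*Let $n_T=\sqrt{\log T/\log\log T}$ with $T$ large.*

1. *For any fixed $G$, the choice $n=\lceil Cn_T\rceil$ uses $m=\mathcal O(Gn_T^{\bar d})$ features. On every domain, $\mathbb ER_T$ is $\mathcal O(G(\log T)^{\bar d/2+1}\sqrt T)$ for UCB and $\mathcal O(G^2(\log T)^{\bar d+2}\sqrt T)$ for TS.*
2. *If $G=1$ and $n_0\le n\le cn_T$, then $\mathbb ER_T\ge T^{0.99}$ on some domain.*

At $n\asymp n_T$, the approximation error on the cube is $T^{-o(1)}$ by Proposition 1. A bound containing $\varepsilon T$ is then almost linear, although the actual regret is $\tilde{\mathcal O}(\sqrt T)$.

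The second part of Theorem 3 shows that the saving comes from averaging over the prior. Uniformly over the RKHS ball, these algorithms need $\Omega(\log T/\log\log T)$ nodes, so the choice in [19] is nearly right for that setting.

## 5 Conclusion

We determined the long-run price of running UCB and Thompson sampling on a fixed set of QFF, up to a constant in the exponent. On samples from the prior, optimization needs only the square root of the number of features that regression needs. The results are asymptotic, and we have not optimized the constants or the logarithmic factors in the regret. The upper bound holds on every compact domain, while the lower bound uses a domain that depends on $n$. Whether the full cube allows still fewer features remains open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

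[3] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[4] D. Banerjee, A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358.

[5] I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.

[6] D. Burt, C. Rasmussen, M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. JMLR, 2020.

[7] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Gaussian process optimization with adaptive sketching: Scalable and no regret. COLT, 2019.

[8] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim., 2023.

[9] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[10] T. Dao, C. De Sa, C. Ré. Gaussian quadrature for kernel features. NeurIPS, 2017.

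[11] P. J. Davis. *Interpolation and Approximation*. Dover, 1975.

[12] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

[13] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[14] C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. UAI, 2023.

[15] C. Liu, D. Qiao, M. Yin, I. Bogunovic, Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361.

[16] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

[17] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[18] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[19] M. Mutný, A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. NeurIPS, 2018.

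[20] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

[21] H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. FOCS, 2009.

[22] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

[23] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[24] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.

[25] G. Szegő. *Orthogonal Polynomials*. AMS, 1975.

[26] S. Vakili, H. Moss, A. Artemev, V. Dutordoir, V. Picheny. Scalable Thompson sampling using sparse Gaussian process models. NeurIPS, 2021.

---

# Supplementary Material

## A Standard Results Used

**Fact 1** (Series expansion [24]). The functions $\psi_a(x)=e^{-|x|^2/2\gamma^2}(x/\gamma)^a/\sqrt{a!}$, $a\in\mathbb N_0^p$, form an orthonormal basis of the squared exponential RKHS, and $\sum_a\psi_a(x)^2=1$. The GP can be written as $\sum_a\xi_a\psi_a$ with independent standard normal $\xi_a$. It is almost surely entire, and its supremum norm on the cube has a finite second moment.

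**Fact 2** (Gauss–Hermite rule [25]). The nodes lie in $[-2\sqrt n,2\sqrt n]$, and $v(\omega)=n!/\mathrm{He}_n'(\omega)^2$. The rule is exact up to degree $2n-1$ and does not overestimate any even moment. The orthonormal polynomials $H_k=\mathrm{He}_k/\sqrt{k!}$ satisfy $H_k'=\sqrt kH_{k-1}$ and $|H_k(0)|\le1$.

**Fact 3** (Interpolation [11]). Let $u$ be entire, and let $W$ be monic of degree $N$ with roots in $[0,1]$. The polynomial $\mathcal Iu$ of degree less than $N$ that interpolates $u$ at these roots, with multiplicity, satisfies
$$\mathcal Iu(x)=\frac1{2\pi\mathrm i}\oint_{|z|=2}\frac{W(z)-W(x)}{(z-x)W(z)}u(z)\,dz,\qquad (u-\mathcal Iu)(x)=\frac1{2\pi\mathrm i}\oint_{|z|=2}\frac{W(x)u(z)}{(z-x)W(z)}\,dz,$$
the second for $|x|<2$. Also, a $k$th divided difference of a function analytic on the convex hull of the nodes is an average of its $k$th derivative over that hull, divided by $k!$.

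**Fact 4** (Self-normalized bound [1]). For fixed $g$, with probability at least $1-\delta$, for all $t$,
$$\Big\|\rho^{-2}\sum_{s<t}\Xi(x_s)\epsilon_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$

**Fact 5** (Elliptical potential [1]). If $\sup_D\sigma_\tau\le\bar\sigma$ and $S$ is a finite set of rounds $s\ge\tau$, then
$$\sum_{s\in S}\sigma_s(x_s)^2\le(1+\rho^2)\,m\log(1+|S|\bar\sigma^2/\rho^2).$$
To obtain this form, delete the rounds from $\tau$ onward that lie outside $S$, which only increases the variances. Then use $\sigma^2\le(1+\rho^2)\log(1+\sigma^2/\rho^2)$ for $\sigma\le1$ and telescope the determinants. In particular, $\sum_{s\le t}\sigma_s(x_s)^2\le C\beta_t^2$.

We also use $\mathbb P(|\zeta|>\sqrt m+\sqrt{2z})\le e^{-z}$ for $\zeta\sim\mathcal N(0,I_m)$. Under Assumption 1, every fixed polynomial in $m,G,n$ is at most $C^n$.

## B Proofs

### B.1 Regression

*Proof of Proposition 1.* By counting dimensions, there is a function $u=e^{-|x|^2/2\gamma^2}P(x)$ of unit $L^2$ norm that is orthogonal to $\mathcal G$, where $P$ has degree less than $k$ in each variable. Expanding in shifted Legendre polynomials shows that the coefficients of $P$ are at most $C^k$. Hence $u=\sum_au_a\psi_a$ with $\sum_a u_a^2\le k^{Ck}$. Since $1=\sum_au_a\langle\psi_a,u\rangle_{L^2}$, Cauchy–Schwarz gives
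$$\mathbb E\,\mathrm{dist}_{L^2}(g,\mathcal G)^2\ge\mathbb E\langle g,u\rangle_{L^2}^2=\sum_a\langle\psi_a,u\rangle_{L^2}^2\ge k^{-Ck}.\qquad\square$$

### B.2 Isolation of near-maximizers

The next proof uses Minty's change of variables [17]. Its first step is the Fenchel–Young inequality with remainder [8].

**Lemma 1** (Many near-ties). *Let $F_0:D\to\mathbb R$ and $\phi:D\to\mathbb R^{q+1}$ be continuous, with $|\phi|\le1$. Let $F=F_0+\xi^\top\phi$ with $\xi\sim\mathcal N(0,I_{q+1})$, and let $0<\delta\le1$, $\mu>0$. The probability that there are $x^0,\dots,x^q\in D$ with $F(x^k)\ge\max F-\delta$ for all $k$ and $|\det[\phi(x^0),\dots,\phi(x^q)]|\ge\mu$ is at most*
$$10^{q+1}(q+1)!\,\delta^{q/2}/\mu .$$

*Proof.* The function $\Psi(\xi)=\max_D(F_0+\xi^\top\phi)$ is convex. Its proximal map is 1-Lipschitz and satisfies $y-\mathrm{prox}(y)\in\partial\Psi(\mathrm{prox}(y))$.

Suppose the event occurs at $\xi$. Take $w$ in the convex hull of the $\phi(x^k)$, and put $\xi'=\mathrm{prox}(\xi+w)$. Then
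$$\Psi(\xi')\ge\Psi(\xi)-\delta+w^\top(\xi'-\xi),\qquad \Psi(\xi)\ge\Psi(\xi')+(\xi+w-\xi')^\top(\xi-\xi').$$
Adding gives $|\xi-\xi'|^2\le\delta$. Therefore the set
$$\mathcal W(\xi)=\{w:\ |w|\le1,\ |\mathrm{prox}(\xi+w)-\xi|\le2\sqrt\delta\}$$
contains the simplex with vertices $\phi(x^0),\dots,\phi(x^q)$ and $(1-\sqrt\delta)\phi(x^0)$. This simplex has volume at least $\sqrt\delta\mu/(q+1)!$.

To bound $\mathbb E\,\mathrm{vol}\,\mathcal W(\xi)$, substitute $y=\xi+w$ and integrate over $\xi$ first. For fixed $y$, the variable $\xi$ lies in a ball of radius $2\sqrt\delta$. Since $|y-\xi|\le1$, its density is at most $(2\pi)^{-(q+1)/2}e^{1/2-|y|^2/4}$. Hence
$$\mathbb E\,\mathrm{vol}\,\mathcal W(\xi)\le(4\sqrt\delta)^{q+1}e^{1/2}2^{(q+1)/2}\le(10\sqrt\delta)^{q+1}.$$
Markov's inequality gives the claim. $\square$

*Proof of Proposition 2.* **One scale.** Choose a group $j$ containing $i$, and let $1\le q\le K$. In Fact 1, condition on all coefficients of all components except those of the following basis functions of $g_j$:
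$$\phi_l(x)=e^{-|x^{(j)}|^2/2\gamma^2}(x_i/\gamma)^l/\sqrt{l!},\qquad l=0,\dots,q.$$
Lemma 1 applies to $F=\sqrt G\,g$. The Vandermonde formula gives
$$|\det[\phi(x^0),\dots,\phi(x^q)]|\ge(C^KK^{K/2})^{-q}\prod_{k<l}|x^k_i-x^l_i|.$$
Put $\delta_0=K^{-8K}$. For large $K$ and $\delta\le\delta_0$, it follows that
$$\mathbb P\Big(\exists\,x^0,\dots,x^q:\ \sqrt G\Delta(x^k)\le\delta\ \ \forall k,\ \ \prod_{k<l}|x_i^k-x_i^l|\ge\delta^{q/4}\Big)\le(K^K\delta^{1/4})^q\le\delta^{q/8}.\tag{4}$$

**All scales.** Suppose that no $Q_i$ satisfies (1). Starting from a maximizer $x^0$, we can choose $x^1,\dots,x^K$ successively so that
$$\sqrt G\Delta(x^k)<\delta_0\pi_k^8,\qquad \pi_k=\prod_{l<k}|x_i^k-x_i^l|\in(0,1].$$
Indeed, at step $k$ we use the failure of (1) for the polynomial $y^{K-k}\prod_{l<k}(y-x_i^l)$.

Put $\delta_r=\delta_0^{2^r}$. Assign the index $k$ to the level $r\ge0$ for which $\delta_r^2<\delta_0\pi_k^8\le\delta_r$. At that level, $\sqrt G\Delta(x^k)\le\delta_r$ and $\pi_k\ge\delta_r^{1/4}$.

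Some level $r$ contains at least $q_r=\lceil K2^{-r-1}\rceil$ indices, since otherwise there would be fewer than $K$ in total. Keep $q_r$ of its points together with $x^0$. All coordinate distances are at most one, so the Vandermonde product of the retained points is at least the product of their $\pi_k$. Thus the event in (4) occurs with $(q,\delta)=(q_r,\delta_r)$.

Finally, $2^rq_r\ge\max(K/2,2^r)\ge K/4+2^{r-1}$. The failure probability is therefore at most
$$\sum_{r\ge0}\delta_0^{2^rq_r/8}\le\delta_0^{K/32}\sum_{r\ge0}\delta_0^{2^r/16}\le K^{-K^2/4}.\qquad\square$$

### B.3 Interpolation with QFF

Fix a component of dimension $p\le\bar d$. The space $\mathcal F_p=\{\theta^\top\Phi\}$ consists of the real-valued functions of the form $\sum_\omega v(\omega)\chi(\omega)e^{\mathrm i\omega^\top x/\gamma}$. Its norm is
$$\|f\|_{\mathcal F}^2:=|\theta|^2=\sum_\omega v(\omega)|\chi(\omega)|^2 .$$
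Write $\|u\|$ for the supremum on the complex polydisc of radius 2, and let $\Lambda=\{0,\dots,n-1\}^p$.

For a real entire $u$, let $Ju\in\mathcal F_p$ have the same derivatives $\partial^a$ at $0$ as $u$ for all $a\in\Lambda$. It exists and is unique because the system is a tensor product of Vandermonde systems. It is real by uniqueness.

**Lemma 2.** *The coefficient vector of $Jg_j$ is standard normal. With probability at least $1-e^{-n^3}$, the following holds simultaneously for all monic $W_1,\dots,W_p$ of a common degree $1\le N\le n/(10\bar d)$ with roots in $[0,1]$. There is an $f_j\in\mathcal F_p$ with $\|f_j-Jg_j\|_{\mathcal F}\le2^{-n}$ and*
$$|g_j(x)-f_j(x)|\le C^nn^{-n/2}\min\Big\{1,\sum_{l=1}^p|W_l(x_l)|\Big\}\qquad\text{on }[0,1]^p .$$

*Proof.* **Approximating the sample.** The covariances of $(\partial^ag_j(0))_{a\in\Lambda}$ are spectral moments of degree at most $2n-2$ in each variable, which the rule integrates exactly. These derivatives therefore have the same law as those of $\xi^\top\Phi$ with standard normal $\xi$. This proves the first claim.

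By Fact 2, for every multi-index $a$,
$$|\partial^a\Phi(0)|^2\le\mathrm{Var}\,\partial^ag_j(0)\le(2/\gamma^2)^{|a|}a!.$$
Put $\tau=\sum_{a\notin\Lambda}(2\sqrt2/\gamma)^{|a|}/\sqrt{a!}\le C^nn^{-n/2}$. For $f\in\mathcal F_p$, the part of its Taylor series outside $\Lambda$ has norm at most $\tau\|f\|_{\mathcal F}$. Minkowski's inequality, applied to the Taylor series of $g_j-Jg_j$, gives $(\mathbb E\|g_j-Jg_j\|^r)^{1/r}\le2\tau\sqrt r$ for $r\ge2$. Taking $r=n^3$, we obtain with probability at least $1-e^{-n^3}$ that
$$\|g_j-Jg_j\|\le C^nn^{-n/2}.\tag{5}$$
The rest of the proof is deterministic.

**Approximating polynomials.** The products $H_a$, $a\in\Lambda$, form an orthonormal basis for the quadrature measure. Hence
$$\|Ju\|_{\mathcal F}^2=\sum_{a\in\Lambda}|H_a(-\mathrm i\gamma\partial)u(0)|^2 .$$
Let $P=\sum_bP_bx^b$ have degree less than $N$ in each variable. Then
$$H_a(-\mathrm i\gamma\partial)P(0)=\sum_b\partial^bH_a(0)(-\mathrm i\gamma)^{|b|}P_b.$$
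Here $|P_b|\le\|P\|$, $|\partial^bH_a(0)|\le n^{|b|/2}$ and $|b|\le n/10$. Since $JP-P$ is the Taylor tail of $JP$,
$$\|JP\|_{\mathcal F}\le C^nn^{n/20}\|P\|,\qquad \|JP-P\|\le C^nn^{-9n/20}\|P\|.\tag{6}$$

**The correction.** Let $\mathcal I_l$ interpolate in variable $l$ at the roots of $W_l$, and let $\mathcal I=\mathcal I_p\cdots\mathcal I_1$. We have $|W_l|\ge1$ on the circle $|z|=2$, and $|W_l'|\le N3^{N-1}$ on the disc. Fact 3 gives
$$\|\mathcal I_lu\|\le C^n\|u\|,\qquad |(u-\mathcal I_lu)(x)|\le2|W_l(x_l)|\,\|u\|\quad\text{for }x\in[0,1]^p.\tag{7}$$
By (6) and (7), $\|\mathcal IJP-P\|\le\|P\|/2$ for large $n$. So $\mathcal IJ$ is invertible on these polynomials, with inverse of norm at most 2.

Choose $P$ with $\mathcal IJP=\mathcal I(g_j-Jg_j)$, and set $f_j=Jg_j+JP$. By (5), $\|P\|\le C^nn^{-n/2}$, and then (6) gives $\|JP\|_{\mathcal F}\le2^{-n}$. The residual $u=g_j-f_j$ satisfies $\|u\|\le C^nn^{-n/2}$ and $\mathcal Iu=0$. Hence
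$$u=\sum_{l=1}^p(1-\mathcal I_l)\mathcal I_{l-1}\cdots\mathcal I_1u,$$
and (7) finishes the proof. $\square$

*Proof of Theorem 1.* Take $K=\lfloor n/(160\bar d)\rfloor$. Apply Proposition 2 to each of the at most $G\bar d$ coordinates that occur in a group. Apply Lemma 2 to each group with $W_i=Q_i^{16}$. By (1),
$$|W_i(x_i)|\le GK^{16K}\Delta(x)^2\le Gn^{n/10}\Delta(x)^2 .$$
Thus $f=G^{-1/2}\sum_jf_j$ satisfies $|g-f|\le C^nn^{-2n/5}\min\{1,\Delta^2\}$ on $D$. This implies (2) for large $n$.

The coefficient vector of $f$ is within $\sqrt G2^{-n}\le1$ of a standard normal vector. Its norm is therefore at most $2\sqrt{m+n^3}$, except with probability $e^{-n^3}$. The total failure probability is at most
$$G\bar dK^{-K^2/4}+(G+1)e^{-n^3}\le\exp(-cn^2\log n).\qquad\square$$

### B.4 Confidence and exploration

The following lemma serves both the upper and the lower bound. Fix any objective $g$ and any $\theta$ with $|\theta|\le2\sqrt{m+n^3}$. Write
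$$f=\theta^\top\Xi,\qquad\Delta_f=\max_Df-f,\qquad E_t=\sum_{s<t}\big(g(x_s)-f(x_s)\big)^2 .$$
For TS, fix any $\alpha\in(0,1/4]$ and put $B_t=4\sqrt{m+n^3+\log t}$. For UCB, put $\alpha=0$ and $B_t=3/2$. In both cases $B_t\le\beta_t$. Define
$$\lambda_t=\sqrt{1+\alpha\log t},\qquad r_t=\lambda_t\beta_t .$$
Call round $t$ *accurate* if $\|\nu_t-\theta\|_{V_t}\le r_t/2$.

**Lemma 3.** *Fix $X\subseteq D$ with $|X|\le m+1$. With probability at least $1-(m+3)e^{-n^3}$, the following hold for all $t$.*

*(a) If $E_t\le\rho^2r_t^2/16$, then round $t$ is accurate.*

*(b) If round $t$ is accurate, then $|A_t(x)-f(x)|\le B_t\beta_t\sigma_t(x)$ for all $x\in D$.*

*(c) If rounds $1,\dots,t$ are accurate, then $r_t\sigma_t(x)\le C\big(\Delta_f(x)+\beta_t^3t^{(\alpha-1)/2}\big)$ for all $x\in X$.*

*Proof.* (a) We have
$$V_t(\nu_t-\theta)=-\theta+\rho^{-2}\sum_{s<t}\Xi(x_s)\big(\epsilon_s+g(x_s)-f(x_s)\big).$$
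By Cauchy–Schwarz, the misfit term has $V_t^{-1}$-norm at most $\sqrt{E_t}/\rho$. Fact 4 with $\delta=e^{-n^3}$ gives
$$\|\nu_t-\theta\|_{V_t}\le|\theta|+\sqrt{mL_t+2n^3}+\sqrt{E_t}/\rho\le\beta_t/4+\sqrt{E_t}/\rho .$$

(b) For UCB this is immediate. For TS, a union bound gives $|\zeta_t|\le3\sqrt{m+n^3+\log t}$ for all $t$, except with probability $e^{-n^3}$. Then $\lambda_t/2+|\zeta_t|\le B_t$.

(c) For $t\le n^5$, the claim follows from $\sigma_t\le1$ and $\lambda_t\sqrt t\le\beta_t^2$. Let $t>n^5$. Call round $s$ *optimistic* for $x$ if $A_s(x)\ge\nu_s^\top\Xi(x)+r_s\sigma_s(x)$.

Under UCB every round is optimistic. Under TS the variables $\zeta_s^\top V_s^{-1/2}\Xi(x)/\sigma_s(x)$ are independent standard normals. Rounds are thus independently optimistic, with probability at least $e^{-\lambda_s^2}/(2\sqrt{2\pi})\ge s^{-\alpha}/14$. By Chernoff's bound, $[t/2,t]$ contains at least $t^{1-\alpha}/56$ optimistic rounds, except with probability $\exp(-t^{3/4}/224)$. For each $x$, these probabilities sum over $t>n^5$ to at most $e^{-n^3}$.

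By Fact 5, one of these rounds has $\sigma_s(x_s)\le C\beta_tt^{(\alpha-1)/2}$. In that round,
$$f(x)+\tfrac12r_s\sigma_s(x)\le A_s(x)\le A_s(x_s)\le\max_Df+\beta_s^2\sigma_s(x_s).$$
The claim follows because $r_t\le2r_s$ and $\sigma_t\le\sigma_s$. $\square$

### B.5 Upper bound

*Proof of Theorem 2.* Condition on a $g$ satisfying Theorem 1, and let $x^*$ be a maximizer. By (2), $|g-f|\le\kappa\Delta$. Hence $x^*$ also maximizes $f$, and
$$\Delta\le2\Delta_f,\qquad|g-f|\le4\kappa\Delta_f^2.\tag{8}$$

Choose at most $m$ points whose features form a basis of the span of $\Xi(D)$ with maximal absolute determinant. By Cramer's rule, every $\Xi(x)$ is a combination of these features with coefficients in $[-1,1]$ (a barycentric spanner [3]). Let $X$ consist of these points and $x^*$. We work on the event of Lemma 3, with $\alpha=\sqrt\kappa$ for TS.

We show by induction that all rounds are accurate. Round 1 is accurate because $E_1=0$. Suppose that rounds $1,\dots,t$ are accurate.

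**Instantaneous regret.** Let $s\le t$. For UCB we have $A_s(x^*)\ge f(x^*)$, so (b) gives
$$\Delta_f(x_s)\le\tfrac32\beta_s\sigma_s(x_s).\tag{9}$$
For TS, we use (b) at $x_s$ and $x^*$, and then (c) at $x^*$:
$$\Delta_f(x_s)\le B_s\beta_s\sigma_s(x_s)+C\beta_s^4s^{(\alpha-1)/2}.\tag{10}$$

**A fourth-power potential.** We have $\Delta_f\le2|\theta|$ and $\sup_s\beta_s^3s^{-3/8}\le C^n$. Applying (c) on the spanner therefore gives
$$r_s\sup_D\sigma_s\le M:=C^n\qquad\text{for all }s\le t.$$
For $r$ a power of two, consider the block of rounds $s\le t$ with $r\le r_s<2r$. Put $b=M^2/(\rho r)^2$. Apply Fact 5 from the first round of the block to its $k$ rounds with the largest $\sigma_s(x_s)$. This shows that the $k$th largest $\sigma_s(x_s)^2$ is at most $Cm\log(1+kb)/k$. Since $\log(1+u)/u$ decreases,
$$\sum_{s\in\text{block}}\sigma_s(x_s)^4\le Cm^2\sum_{k\ge1}\frac{\log^2(1+kb)}{k^2}\le Cm^2b\int_0^\infty\frac{\log^2(1+u)}{u^2}\,du\le\frac{C^n}{r^2}.$$
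Multiplying by $(2r)^4$ and summing over the blocks yields
$$\sum_{s\le t}\big(r_s\sigma_s(x_s)\big)^4\le C^nr_t^2.\tag{11}$$

**Closing the induction.** For UCB, (8), (9) and (11) give $E_{t+1}\le C^n\kappa^2r_t^2$. For TS we have $B_s\beta_s\le C^n\alpha^{-1/2}r_s$, so (8), (10) and (11) give
$$E_{t+1}\le C^n\kappa^2\Big(\alpha^{-2}r_t^2+\sum_{s\ge1}\beta_s^{16}s^{-3/2}\Big)\le C^n\kappa\,r_t^2 .$$
The constants do not depend on $t$, and $C^n\kappa\to0$. For $n\ge n_0$, part (a) shows that round $t+1$ is accurate.

**Summation.** Now (9) or (10) holds in every round. Cauchy–Schwarz and Fact 5 give $\sum_{s\le T}\sigma_s(x_s)\le C\beta_T\sqrt T$. With (8), this yields $R_T\le\bar R_T$.

The total failure probability is $p_0\le\exp(-cn^2\log n)$. We always have $R_T\le2T\sup_D|g|$, and $\mathbb E\sup_D|g|^2\le CG$. The failure event thus contributes at most $CT\sqrt{Gp_0}$ to $\mathbb ER_T$. This proves (3) after decreasing $c$. $\square$

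### B.6 Lower bound

We place two points very close together and make $n-1$ further points nearly optimal. The values at the further points lead the model to infer the wrong sign for the difference between the close pair. It does so before direct observations of the pair can reveal the mistake.

*Proof of Theorem 3.* We place $D$ on the first axis of the group. Functions in $\mathcal F_p$ restrict there to functions in $\mathcal F_1$. Conversely, every function in $\mathcal F_1$ extends with the same norm, by letting $\chi(\omega)$ depend on the first coordinate only. Set
$$h=n^{-3},\qquad\delta=n^{-8n},\qquad\eta=\delta^4,\qquad t_0=\delta^{-6},$$
$$z_i=ih\quad(0\le i<n),\qquad z_*=\eta h,\qquad D=\{z_0,\dots,z_{n-1},z_*\}.$$

**Step 1: Lagrange functions.** Let $\omega_j,v_j$ be the one-dimensional nodes and weights, and put $u_j=e^{\mathrm i\omega_jh/\gamma}$. By Fact 2, $|u_j-1|\le Cn^{-5/2}$ and
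$$\prod_{l\ne j}|u_j-u_l|\ge(h/2\gamma)^{n-1}\sqrt{n!/v_j}.$$
Let $M_{ij}$ be the coefficient of $u^i$ in $\prod_{l\neq j}(u-u_l)/(u_j-u_l)$. Then $\ell_i(x)=\sum_jM_{ij}e^{\mathrm i\omega_jx/\gamma}$ is the unique element of $\mathcal F_1$ with $\ell_i(z_k)=\mathbf 1_{i=k}$. Moreover,
$$\|\ell_i\|_{\mathcal F}^2=\sum_j|M_{ij}|^2/v_j\le n(4\gamma/h)^{2n-2}/n!\le n^{6n}.\tag{12}$$

With $c_i=\ell_i(z_*)-\mathbf 1_{i=0}$, we have
$$w:=\Xi(z_*)-\Xi(z_0)=\sum_{i=0}^{n-1}c_i\,\Xi(z_i).$$
The polynomial $\sum_ic_iu^i$ interpolates $u^\eta-1$ at the $u_j$. We write it in Newton form. Its term of order zero is $o(\eta)$. By Fact 3, its divided difference of order $k\ge1$ is
$$\binom\eta k(1+o(1))=(-1)^{k-1}\frac\eta k(1+o(1)).$$
The coefficient of $u^i$ in $\prod_{j\le k}(u-u_j)$ is $(-1)^{k-i}\binom ki(1+o(1))$. All errors are uniform in $i,k<n$. For $i\ge1$, therefore,
$$c_i=(-1)^{i-1}\eta\,(1+o(1))\sum_{k=i}^{n-1}\frac1k\binom ki ,$$
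and $|c_0|\le C\eta\log n$. In particular,
$$|c_i|\le2^{n+1}\eta\ \text{ for all }i,\qquad c_i\ge\eta/(2n)\ \text{ for odd }i.\tag{13}$$

**Step 2: A misleading event.** Put $\bar g_0=2\delta^2$, put $\bar g_i=0$ for even $i\ge2$, and put $\bar g_i=-\eta\delta/c_i$ for odd $i$. For odd $i$, (13) gives $2^{-n-1}\delta\le|\bar g_i|\le2n\delta$. Let $\mathcal E$ be the event that
$$Y=\Big(g(z_0),\dots,g(z_{n-1}),\ \frac{g(z_*)-g(z_0)}{\eta}\Big)$$
is within $\delta^2$ of $(\bar g_0,\dots,\bar g_{n-1},2\delta^2)$ in every coordinate. On $\mathcal E$, every point other than $z_*$ has gap at least $\eta\delta^2=\delta^6$.

Any prescribed value $y$ of $Y$ is attained by a function
$$e^{-x^2/2\gamma^2}\Big(P_0(x)+s\prod_{i=0}^{n-1}(x-z_i)\Big).$$
Here $P_0$ has degree less than $n$ and is chosen to match the first $n$ coordinates. Its coefficients are at most $C^nh^{-n}|y|_\infty$. The second term changes only the last coordinate, by at least $|s|(h/2)^n$ in modulus. We can thus take $|s|\le C^nh^{-2n}|y|_\infty$. By Fact 1, the resulting function has RKHS norm at most
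$$C^n\sqrt{n!}\,h^{-2n}|y|_\infty\le n^{7n}|y|_\infty.$$

On the box defining $\mathcal E$, this norm is at most one. So some function in the RKHS unit ball satisfies $\mathcal E$. The covariance $\Gamma$ of $Y$ is also nonsingular. Since $y^\top\Gamma^{-1}y$ is the least squared norm of an interpolant, it is at most one on the box. Each coordinate of $Y$ has variance at most one, so $\det\Gamma\le1$. Therefore
$$\mathbb P(\mathcal E)\ge(2\delta^2)^{n+1}(2\pi)^{-(n+1)/2}e^{-1/2}\ge(\delta^2/2)^{n+1}.\tag{14}$$

**Step 3: The function that the model learns.** Fix any $g$ satisfying $\mathcal E$, and let $f=\sum_ig(z_i)\ell_i=\theta^\top\Xi$. By (12), $|\theta|\le1$. By (13),
$$\theta^\top w=f(z_*)-f(z_0)=\sum_ic_ig(z_i)=-\eta\delta\big(\lfloor n/2\rfloor+o(1)\big).\tag{15}$$
Thus $z_0$ maximizes $f$, and $\Delta_f(z_i)\le|\bar g_i|+4\delta^2$. The misfit $g-f$ vanishes on $D\setminus\{z_*\}$ and has modulus at most $\eta$ at $z_*$.

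Apply Lemma 3 with $X=\{z_0,\dots,z_{n-1}\}$, taking $\alpha=1/4$ for TS. For TS, also require
$$|\zeta_t^\top V_t^{-1/2}w|\le2\sqrt{\log t}\,\|w\|_{V_t^{-1}}\qquad\text{for all }t>t_0.$$
This fails with probability at most $2/t_0$. All these events hold together with probability at least $1/2$.

**Step 4: The maximizer is abandoned.** We show by induction that, on these events, $z_*$ is never queried after round $t_0$. Let $t>t_0$, and suppose it was not queried in any round strictly between $t_0$ and $t$.

Then $E_s\le t_0\eta^2=\delta^2$ for $s\le t$, so all these rounds are accurate. Also $\beta_t^3t^{-3/8}\le C^nt^{-17/48}\le\delta^2$. Lemma 3(c) gives
$$r_t\sigma_t(z_i)\le C|\bar g_i|\ \text{ for odd }i,\qquad r_t\sigma_t(z_i)\le C\delta^2\ \text{ for even }i.\tag{16}$$

Let $T_i$ count the queries of $z_i$ before round $t$. For odd $i$, Cauchy–Schwarz in the $V_t$-norm gives
$$1=\ell_i(z_i)^2\le\sigma_t(z_i)^2\big(\|\ell_i\|_{\mathcal F}^2+\rho^{-2}(T_i+t_0c_i^2)\big).$$
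Here $t_0c_i^2\le1$ and $\sigma_t(z_i)\le Cn\delta$. Together with (12), this implies $T_i>0$ and $\rho^2/T_i\le2\sigma_t(z_i)^2$.

Since $V_t\succeq\rho^{-2}\sum_iT_i\,\Xi(z_i)\Xi(z_i)^\top$, a second use of Cauchy–Schwarz yields
$$\Big\|\sum_{i\text{ odd}}c_i\Xi(z_i)\Big\|_{V_t^{-1}}^2\le\sum_{i\text{ odd}}\frac{\rho^2c_i^2}{T_i}\le2\sum_{i\text{ odd}}c_i^2\sigma_t(z_i)^2\le\frac{Cn\eta^2\delta^2}{r_t^2}.$$
By (13) and (16), the even indices add at most $Cn2^n\eta\delta^2/r_t$ to the norm of $w$. Hence
$$r_t\|w\|_{V_t^{-1}}\le C\sqrt n\,\eta\delta .$$

For UCB we have $\sigma_t(z_*)-\sigma_t(z_0)\le\|w\|_{V_t^{-1}}$. For TS we have $2\sqrt{\log t}\le4\lambda_t$. In both cases, accuracy and (15) give
$$A_t(z_*)-A_t(z_0)\le\theta^\top w+5r_t\|w\|_{V_t^{-1}}\le\eta\delta\big(-n/2+1+C\sqrt n\big)<0$$
for $n\ge n_0$. So $z_*$ is not queried in round $t$, which completes the induction.

**Step 5: Regret.** For every $g$ satisfying $\mathcal E$ and every $T\ge2t_0$, with probability at least $1/2$,
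$$R_T\ge\delta^6(T-t_0)\ge\tfrac12n^{-48n}T.$$
Taking the function of norm at most one from Step 2 proves the second assertion. Averaging over the prior with (14) gives
$$\mathbb ER_T\ge\tfrac14(\delta^2/2)^{n+1}\delta^6\,T\ge T\exp(-17n^2\log n)$$
for $n\ge n_0$, which proves the first. $\square$
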